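# False Spikes in All Frameworks at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Feldman constructed covariance shrinkage rules that are *framework agnostic*: under each of several modes of joint growth of the dimension $p$ and sample size $n$, the same rule is almost surely optimal. The exceptional event depends on the framework. We ask what happens when all sizes $(p,n)$ of one data array are examined at once.

We study *false spikes*, noise eigenvalues that exceed a threshold. For arbitrary thresholds on an arbitrary set of sizes, we determine up to absolute constants the probability that a false spike ever occurs. The estimate is non-asymptotic, and it decides exactly when false spikes occur infinitely often. For monotone error levels it reduces to a double series weighted by the Frobenius-optimal shrinker.

A threshold can be safe in each framework without being safe in all of them. The aspect ratios at which it fails form a dense random fractal, whose Hausdorff dimension we compute.

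## 1 Introduction

Let $(x_{ij})_{i,j\ge1}$ be independent $\mathcal N(0,1)$ variables, with rows representing variables and columns representing observations. A dataset of *size* $z=(p,n)$ is the $p\times n$ upper-left corner $X_z$. Its empirical covariance has top eigenvalue $\Lambda_z/n$, where $\Lambda_z=\|X_z\|^2$.

Given thresholds $t_z\in[0,\infty]$, a *false spike* at $z$ is the event
$$A_z=\{\Lambda_z>t_z\},\qquad \alpha_z=\mathbf P(A_z).$$
Setting $t_z=\infty$ means that size $z$ is never examined.

False spikes govern shrinkage when there is no signal. In that case the operator-norm rule of Donoho and Feldman [5] has normalized loss zero if its threshold is not crossed, and at least one if it is. Its almost sure optimality then amounts to having finitely many false spikes.

### 1.1 False Spikes in a Single Framework

A framework is a sequence of sizes. For $p=1$, our problem is that of the law of the iterated logarithm and the Kolmogorov–Erdős integral test.

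In growing dimension, Paquette and Zeitouni [17] found a *law of fractional logarithm*: the Tracy–Widom statistics of nested GUE minors have an upper envelope of order $(\log p)^{2/3}$. Baslingker, Basu, Bhattacharjee and Krishnapur [3] found the lower envelope. Bao, Cipolloni, Erdős, Henheik and Kolupaiev [1] treated Wigner matrices, where the upper constant in the real case is $2^{-2/3}$. Bao and Xu [2] studied $\beta$-corner processes. Closest to our setting, Yang [19] proved such a law for nested complex sample covariance matrices. For fixed $p$, Howard et al. [6] give upper bounds uniform in $n$.

### 1.2 Which Sizes Will Be Examined?

These results follow one nested sequence. The premise of [5], however, is that a practitioner cannot know which sequence contains her dataset. She may go on to add variables, observations, or both, and may return to earlier versions of the data. She might ask:

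> *I know my error probability at each size. What is my probability of an error at any of the sizes I might examine?*

This is a question about the two-parameter field $(\Lambda_z)_{z\in\mathbb N^2}$. We know of no earlier two-sided estimate of its crossing probabilities.

### 1.3 Our Contributions

1. We define an explicit weighted count $\mathcal C$ of the sizes examined and prove that $\mathbf P(\bigcup_zA_z)\asymp 1\wedge\mathcal C$ (Theorem 3.1). Nothing is assumed about the sizes, their aspect ratios, or the regularity of the thresholds.

2. For monotone $\alpha_z$, we express $\mathcal C$ through the optimal shrinker of [5]. We also give a closed-form threshold valid at all sizes simultaneously (Section 4).

3. We show that exceptional frameworks exist. The fractional-logarithm constant is $2^{-2/3}$ for each fixed aspect ratio. Nevertheless, for $2^{-2/3}\le x<1$, the aspect ratios with constant at least $x$ form a dense set of Hausdorff dimension $2-2x^{3/2}$ (Theorem 5.1).

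Several tools are borrowed. The tail estimate at one size combines the Euler characteristic method [12] with the Liouville–Green analysis of [7, 13]. Bounding eigenvalue increments from below by a martingale is the idea of [1], and dyadic chaining is used in [17]. The form of Theorem 3.1 has a precedent for dynamical random walks [9]. Section 5 follows the theory of Brownian fast times [16, 10]. The main new ingredients are estimates within a cell and between two arbitrary sizes that lose only constant factors.

### 1.4 Immediate Generalizations

Suppose the data are $\Sigma^{1/2}X_z$, where $\Sigma$ may depend on $z$ and differs from the identity by rank at most $r$. By Weyl's inequality, the $(r+1)$-st squared singular value is at most $\Lambda_z$. Our upper bounds therefore control the probability of ever overestimating the rank in a spiked model. They also cover sizes chosen after seeing the data. Our lower bounds concern $r=0$.

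## 2 False Spikes at One Size

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We often suppress the subscript $z$. Put
$$m=p\wedge n,\qquad M=p\vee n,\qquad G(t)=\mathbf P(\Lambda>t),\qquad b(m,h)=h+m^{1/3}h^{2/3}.$$

As in [13], let $\bar p=p-\frac12$, $\bar n=n-\frac12$ and $t_\pm=(\sqrt{\bar n}\pm\sqrt{\bar p})^2$. For $t\ge t_+$ define
$$R=\sqrt{(t-t_+)(t-t_-)},\qquad \rho=\frac Rt,\qquad \beta=\frac R{\sqrt t},\qquad I=\frac12\int_{t_+}^t\rho .$$
Write $t=(\omega+\bar p)(\omega+\bar n)/\omega$ with $\omega\ge\sqrt{\bar p\bar n}$, so that $R=\omega-\bar p\bar n/\omega$, and set
$$T=\frac{\bar p}{\omega+\bar p},\qquad \tilde T=\frac{\bar n}{\omega+\bar n},\qquad \eta=\frac{1-T}{\tilde T},\qquad \tilde\eta=\frac{1-\tilde T}{T}.$$
Both $T$ and $\tilde T$ decrease in $t$.

The quantity $\eta$ is the Frobenius-optimal shrinker $1+(\ell-1)c^2$ of [5], evaluated at eigenvalue $t/\bar n$ and aspect ratio $\bar p/\bar n$, where $\ell=1+\omega/\bar n$. The quantity $\tilde\eta$ is the same shrinker for the transposed data.

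Substitution and differentiation give, for real $p,n\ge1$,
$$T+\tilde T=1-\rho,\qquad 2T=1+\frac{p-n}t-\rho,\qquad \beta^2=\bar n\,\frac{(\eta-1)^2}{\eta},\tag{2.1}$$
$$2I=R-\bar n\log\eta-\bar p\log\tilde\eta,\qquad \partial_nI=-\tfrac12\log\eta .\tag{2.2}$$

The function $\rho$ is increasing and concave, being the geometric mean of $1-t_+/t$ and $1-t_-/t$. Hence $\rho(t-t_+)/4\le I\le\rho(t-t_+)/2$. In particular, $t,R,\rho,\beta,I$ change by bounded factors when $t$ moves by at most $(t-t_+)/2$, and this distance is at least $I/\rho$. We use this stability without further comment.

With $y=\sqrt t-\sqrt{t_+}$ we have $\beta^2\asymp y(y+\sqrt m)$ and $I\asymp\beta y$. Separating the cases $y\le\sqrt m$ and $y>\sqrt m$, and using (2.1), we obtain
$$\beta^2\asymp b(m,I),\qquad t\asymp M+I,\qquad y\lesssim I^{2/3}m^{-1/6},\qquad (1-1/\eta)^2\asymp1\wedge\frac{\beta^2}n .\tag{2.3}$$

Let $\mathbf P_\infty$ be the law of the squared singular values $\mu_1\ge\dots\ge\mu_{m-1}$ of a $(p-1)\times(n-1)$ standard Gaussian matrix $X_-$. In sums and products over $i<p$, we pad $\mu$ with zeros. Let $\mathbf P_t$ have density proportional to $\prod_i(t-\mu_i)_+$ with respect to $\mathbf P_\infty$.

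**Lemma 2.1.** *The density of $\sqrt\Lambda$ at $\sqrt t$ is*
$$f(t)=c_z\,t^{(n-p)/2}e^{-t/2}\,\mathbf E_\infty\prod_{i<p}(t-\mu_i)_+,\qquad c_z=\frac{2^{(3-p-n)/2}\sqrt\pi}{\Gamma(p/2)\Gamma(n/2)} .\tag{2.4}$$
*Given $\Lambda=t$, the other squared singular values have law $\mathbf P_t$. Increasing functions of $\mu$ are nonnegatively correlated under $\mathbf P_t$, and $\mathbf P_t$ increases stochastically in $t\in(0,\infty]$.*

*Proof.* For the first two claims, separate the top eigenvalue in the Wishart joint density [14].

The density of $\mathbf P_t$ is a product of one-variable functions and the log-supermodular factors $(\mu_i-\mu_k)_+$, $i<k$. The correlation claim is therefore the FKG inequality [8]. For $t_0<t$, the ratio $d\mathbf P_{t_0}/d\mathbf P_t$ decreases in $\mu$, which gives the last claim. ∎

**Lemma 2.2.** *There is an absolute constant $I_0$ such that, on the range $I(t)\ge I_0$, the function $f$ decreases and*
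$$f\asymp(pn)^{1/4}R^{-1/2}e^{-I},\qquad -\frac{d}{dt}\log G\asymp\rho,\qquad G\asymp\frac{e^{-I}}{\sqrt I\,(1+I/p)^{1/4}(1+I/n)^{1/4}} .$$

*Proof.* We enlarge $I_0$ as needed. Let $\varphi$ be the expression (2.4) without positive parts. The polynomial $\mathbf E_\infty\prod_{i<m}(t-\mu_i)$ is the monic Laguerre polynomial of degree $m-1$ and parameter $M-m$. Laguerre's equation becomes
$$(t\partial_t)^2\varphi=\tfrac14R^2\varphi .$$

We use the Liouville–Green theorem [15, Ch. 6, Thm. 2.1]. If $q>0$ is smooth and $V(u)=\int_u^\infty q^{-1/2}|(q^{-1/2})''|$ is finite, then $w''=q^2w$ has a solution $q^{-1/2}e^{-\int q}(1+\varepsilon)$ with $|\varepsilon|\le e^{V/2}-1$. Here $u=\log t$ and $q=R/2$, so
$$V\lesssim\int_t^\infty\frac{dr}{\rho(r)(r-t_+)^2}\lesssim\frac1I .$$
Since $\varphi$ vanishes at infinity, it is a multiple of this solution. Letting $t\to\infty$ in (2.2) identifies the multiple:
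$$\varphi=c_z(\bar p/e)^{\bar p/2}(\bar n/e)^{\bar n/2}R^{-1/2}e^{-I}(1+\varepsilon)\asymp(pn)^{1/4}R^{-1/2}e^{-I},$$
by Stirling's formula. As $dI/d\sqrt t=\beta$, it follows that
$$\Phi(t):=\int_{\sqrt t}^\infty\varphi(s^2)\,ds\asymp\varphi/\beta .$$
By (2.3), this has the order asserted for $G$.

The computation behind (2.4) shows that $\varphi$ is the alternating sum of the densities of the ordered singular values. Thus $\Phi(t)$ is the probability that an odd number of them exceed $\sqrt t$. By Lemma 2.1, at least two do so with probability at most $G(t)\mathbf P_\infty(\mu_1>t)\le G(t)^2$. Hence $G(1-G)\le\Phi\le G$. On our range $\Phi<1/4$, so continuity from $t=\infty$ gives $G<1/2$, and $G\asymp\Phi$.

Finally, let $H=\left(\begin{smallmatrix}0&X_-\\X_-^\top&0\end{smallmatrix}\right)$. Then
$$f(s^2)=c_ze^{-s^2/2}\,\mathbf E\big[\det(s-H);\ s>\|H\|\big].$$
Marginals of log-concave functions are log-concave [18], so $f(s^2)$ and $G(s^2)$ are log-concave in $s$. For a large constant $L$, the increments of $-\log G(s^2)$ over $[s-L/\beta,s]$ and $[s,s+L/\beta]$ are $\asymp L$. Convexity gives $f/G\asymp\beta$, which proves the first two estimates. These show that $f(s^2)<f((s-L/\beta)^2)$ for large $L$, so by log-concavity $f$ is decreasing at $s^2$. ∎

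## 3 False Spikes at All Sizes

### 3.1 The Capacity of a Family of Thresholds

**Definition 3.1.** A size $z$ has *level* $j\in\{1,2,\dots\}$ if $e^{-j}<\alpha_z\le e^{1-j}$. Cut each dyadic box $[2^k,2^{k+1})\times[2^l,2^{l+1})$, $k,l\ge0$, into a $K\times K$ grid of equal half-open rectangles, where
$$K=\lceil b(2^{k\wedge l},j)\rceil .$$
These rectangles are the *$j$-cells*. Let $N_j$ be the number of $j$-cells that contain a size of level $j$. The *capacity* of the thresholds is
$$\mathcal C=\sum_{j\ge1}N_je^{-j}.$$

In the coordinates $(\log p,\log n)$, cells are roughly squares of side $1/b(m,j)$, whatever the aspect ratio.

**Theorem 3.1.** *For all thresholds $(t_z)_{z\in\mathbb N^2}$,*
$$c\,(1\wedge\mathcal C)\le\mathbf P\Big(\bigcup_zA_z\Big)\le C\,(1\wedge\mathcal C).$$
*The number of false spikes is almost surely finite if $\mathcal C<\infty$, and almost surely infinite if $\mathcal C=\infty$.*

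For example, examine every size in $[P,2P)^2$, each with error probability $\alpha\in[e^{-P},\frac12]$. The overall error probability is of order $1\wedge\alpha P^{2/3}\log^{4/3}(1/\alpha)$, whereas the union bound gives $\alpha P^2$.

The proof rests on three lemmas, proved in the appendices. Below, $j_0$ is a large absolute constant, and primes mark quantities belonging to a second size $z'$.

**Lemma 3.2 (One cell).** *For every $j$-cell $B$,*
$$\mathbf P\big(G_z(\Lambda_z)\le e^{1-j}\text{ for some size }z\in B\big)\le Ce^{-j}.$$

**Lemma 3.3 (Nearby sizes).** *Let $z,z'$ have levels $j_0\le j\le j'$. With $b=b(m\wedge m',j)$, put*
$$\delta=|p-p'|\Big(1\wedge\frac b{p\vee p'}\Big)+|n-n'|\Big(1\wedge\frac b{n\vee n'}\Big).$$
*Then $\mathbf P(A_z\cap A_{z'})\le Ce^{-(j+j')/2}(e^{-c\delta}+e^{-cj})$.*

**Lemma 3.4 (Distant sizes).** *Let $z,z'$ have levels in $[j_0,h]$, and put $d=|\log(\bar p/\bar p')|+|\log(\bar n/\bar n')|$. Then $\mathbf P(A_z\cap A_{z'})\le C\alpha_z\alpha_{z'}$, unless*
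$$d\le C\min\{\log h,\ h^2(m\vee m')^{-1/3}\}.\tag{3.1}$$

### 3.2 Proof of Theorem 3.1

*Upper bound.* Sum Lemma 3.2 over the cells counted in $\mathcal C$. Each cell contains finitely many sizes, so the Borel–Cantelli lemma also settles the case $\mathcal C<\infty$.

*Lower bound.* If some level is below $j_0$, the probability is at least $e^{-j_0}$. Otherwise, for each $j$, choose one size of level $j$ from each of the $N_j$ cells. Fix a chosen size $z$ of level $j$, and a level $j'\ge j$. Call a chosen $z'$ of level $j'$ a *neighbor* of $z$ if (3.1) holds with $h=j'$. We need two counts.

First, there are at most $Cj'^7$ neighbors. They lie in $O(\log^2j')$ dyadic boxes. Within a box, their mutual logarithmic distances are $O(j'^2m'^{-1/3})$, while $K\lesssim j'm'^{1/3}$. They therefore occupy $O(j'^6)$ cells of that box.

Second, for $1\le r\le j/2$, at most $Cr^7(j'/j)^2$ neighbors have $\delta\le r$. Indeed, $\delta\le r$ gives
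$$|p-p'|\le r\max\{1,(p\vee p')/b\},$$
and $b\ge2r$, so $p'/p\in[1/(2r),2r]$. The same holds for $n$. Only $O(\log^22r)$ boxes are therefore involved, and in each of them $K\lesssim rb\,j'/j$. In the box with indices $(k,l)$, the integers $p'$ lie in an interval of length at most $Cr^3(j'/j)\max\{1,2^k/K\}$. They thus meet $O(r^3j'/j)$ strips of the grid, and likewise for $n'$.

By Lemma 3.3 and these two counts,
$$\sum_{j'\ge j}\ \sum_{\text{neighbors }z'}\mathbf P(A_z\cap A_{z'})\lesssim e^{-j}\sum_{j'\ge j}e^{-(j'-j)/2}\big((j'/j)^2+j'^7e^{-cj}\big)\lesssim e^{-j}.$$
Lemma 3.4 covers all remaining pairs. If $W$ counts the false spikes in a finite family of chosen sizes, then $\mathbf EW^2\lesssim\mathbf EW+(\mathbf EW)^2$. By Cauchy–Schwarz, $\mathbf P(W>0)\gtrsim1\wedge\mathbf EW$. Exhausting the chosen sizes gives the lower bound.

*Divergence.* If $\mathcal C=\infty$, it remains infinite when finitely many sizes are discarded. Hence infinitely many false spikes occur with probability at least $c$.

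This event is the union of two events: false spikes occur with arbitrarily large $p$, or they occur with arbitrarily large $n$. The first is invariant under finite permutations of the rows, and the second under finite permutations of the columns. By the Hewitt–Savage law, each has probability zero or one. ∎

## 4 Framework-Agnostic Thresholds

When all sizes are examined with monotone error probabilities, the capacity can be written through the optimal shrinker. Let $\eta_z$ and $\tilde\eta_z$ be the shrinkers of Section 2 evaluated at $t_z$.

**Corollary 4.1.** *Suppose that $\alpha_z\in(0,e^{-j_0}]$ is nonincreasing in $p$ and in $n$. Then*
$$\mathcal C\asymp\sum_{z\in\mathbb N^2}\alpha_z\Big(1-\frac1{\eta_z}\Big)^2\Big(1-\frac1{\tilde\eta_z}\Big)^2 .$$
*In particular, false spikes are almost surely finite in number if and only if this series converges.*

*Proof.* Let $j_z$ be the level of $z$, and let
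$$w(z,j)=\Big(1\wedge\frac{b(m,j)}p\Big)\Big(1\wedge\frac{b(m,j)}n\Big).$$
By (2.3) and Lemma 2.2, the summand is $\asymp e^{-j_z}w(z,j_z)$. The $j$-cell of $z$ contains $O(1/w(z,j))$ sizes, so the series is $\lesssim\mathcal C$.

Conversely, choose one size $z$ of level $j$ in each occupied $j$-cell. Attach to it the sizes $z'$ with
$$0\le p-p'<\frac p{2b(m,j)},\qquad 0\le n-n'<\frac n{2b(m,j)} .$$
There are $\gtrsim1/w(z,j)$ of these. They have level at most $j$ and satisfy $w(z',j)\asymp w(z,j)$. Each $z'$ is attached to $O(1)$ chosen sizes. Therefore $N_j\lesssim\sum_{z':\,j_{z'}\le j}w(z',j)$. Multiply by $e^{-j}$ and sum over $j$, using $w(z',j)\le(j/j_{z'})^2w(z',j_{z'})$. ∎

The closed form (2.2) now gives a threshold that requires no choice of framework.

**Corollary 4.2.** *For $a_1,a_2\ge0$ and $h_0\ge I_0$, define $t_z$ by*
$$I_z(t_z)=h_0+a_1\log m+a_2\log\log(eM).$$
*If $a_1>2/3$ and $a_2>1$, the probability of any false spike is at most $C(a_1,a_2)\,h_0^{3/2}e^{-h_0}$. If $a_1<2/3$ or $a_2\le1$, there are almost surely infinitely many.*

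*Proof.* Constants here depend on $a_1,a_2$. On the dyadic box with indices $k\le l$, we have $I_z(t_z)=h+O(1)$, where $h=h_0+a_1k\log2+a_2\log(1+l)$. By raising or lowering the thresholds, we may make the level constant on each box. This changes each $\alpha_z$ by a bounded factor.

By Lemma 2.2, the box contributes $O(2^{2k/3}h^{3/2}e^{-h})$ to $\mathcal C$. Summing proves the first claim.

The box $(k,k)$ contributes $2^{(2/3-a_1)k+o(k)}$. For large $l$, the box $(0,l)$ has $\asymp h$ occupied cells and contributes $\asymp h^{1/4}e^{-h}$. This proves the second claim. ∎

## 5 Exceptional Aspect Ratios

Fix $a\ge1$. For $\gamma\in(0,1]$, consider the framework
$$z_p(\gamma)=\big(p,\lceil p^a/\gamma\rceil\big),\qquad p=1,2,\dots$$
The case $a=1$ is proportional growth with aspect ratio $\gamma$. The case $a>1$ is the disproportional growth of [5]. Define the Tracy–Widom statistic [7] and its envelope constant by
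$$\chi_z=\frac{\Lambda_z-(\sqrt n+\sqrt p)^2}{(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}},\qquad \mathcal L(\gamma)=\limsup_{p\to\infty}\frac{\chi_{z_p(\gamma)}}{(\log p)^{2/3}} .$$
We write $\dim_H$, $\dim_P$ and $\overline{\dim}_M$ for Hausdorff, packing and upper Minkowski dimension.

**Theorem 5.1.**

1. *For each nonempty compact $\Gamma\subset(0,1]$, almost surely*
$$\sup_{\gamma\in\Gamma}\mathcal L(\gamma)=\Big(\frac{1+\dim_P\Gamma}2\Big)^{2/3}.$$
2. *For each $x\in[2^{-2/3},1)$, almost surely the set $\{\gamma:\mathcal L(\gamma)\ge x\}$ is dense in $(0,1]$ and has Hausdorff dimension $2-2x^{3/2}$.*

Thus, for $2^{-2/3}<x<1$, thresholding $\chi_z$ at $x(\log p)^{2/3}$ is almost surely safe in each of these frameworks. Yet almost surely it fails in uncountably many of them.

*Proof.* Threshold $\chi_z$ at $x(\log p)^{2/3}$, where $x>0$, and put $\theta=2x^{3/2}-1$. Expanding $\rho$ at $t_+$ gives $I_z(t_z)\sim\frac23x^{3/2}\log p$, uniformly in $n\ge p$. By Lemma 2.2,
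$$\alpha_z=p^{-(1+\theta)/3+o(1)} .$$
By raising or lowering the thresholds, we may take the level to be constant on each range $2^k\le p<2^{k+1}$ without affecting this formula.

Let $\Gamma$ be a nonempty subset of $[\gamma_0,1]$ for some $\gamma_0>0$, and examine the sizes $z_p(\gamma)$ with $\gamma\in\Gamma$. The $k$-th range of $p$ consists of $2^{k/3+o(k)}$ strips of cells. Within one strip,
$$\log n=\text{const}-\log\gamma+O(2^{-k/3}).$$
The examined sizes therefore meet $2^{o(k)}\mathcal N_k$ cells of the strip, where $\mathcal N_k$ is the number of intervals of length $2^{-k/3}$ needed to cover $\Gamma$. Hence
$$\mathcal C=\sum_k2^{-\theta k/3+o(k)}\mathcal N_k .$$
By Theorem 3.1, almost surely these sizes carry
$$\text{finitely many false spikes if }\theta>\overline{\dim}_M\Gamma,\quad\text{and infinitely many if }\theta<\overline{\dim}_M\Gamma.\tag{5.1}$$

*Part 1.* Packing dimension is the infimum of $\sup_i\overline{\dim}_M\Gamma_i$ over countable covers $(\Gamma_i)$. So (5.1) gives the upper bound. Applied to a single point, it gives the lower bound when $\dim_P\Gamma=0$.

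Now let $0\le\theta<\dim_P\Gamma$. Delete from $\Gamma$ every open rational interval $J$ with $\dim_P(\Gamma\cap J)\le\theta$. Delete also the countably many points $p^a/n$. The remainder $\Gamma^*$ is a nonempty $G_\delta$ set, and $\dim_P(\Gamma^*\cap J)>\theta$ for every open interval $J$ that meets it.

Each map $z_p(\cdot)$ is locally constant on $\Gamma^*$. Hence the set of $\gamma\in\Gamma^*$ having a false spike at some $p\ge p_0$ is relatively open. By (5.1), applied to $\Gamma^*\cap J$ for rational $J$, it is almost surely dense. Baire's theorem gives a point that lies in these sets for every $p_0$, and at that point $\mathcal L\ge x$.

*Part 2.* We have just shown that $\{\mathcal L\ge x\}$ almost surely meets any fixed compact set of packing dimension greater than $\theta$. In particular, it is dense.

We use the codimension lemma [10, Lemma 3.4]. Suppose a jointly measurable random subset of $[0,1]$ almost surely meets each fixed compact set of Hausdorff dimension greater than $\theta$. Then its Hausdorff dimension is almost surely at least $1-\theta$. Since $\dim_H\le\dim_P$, this gives the lower bound.

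For the upper bound, restrict to $\gamma\in[\gamma_0,1]$. By Lemma 3.2, the expected number of cells in the $k$-th range that carry a false spike is at most $2^{(1-\theta)k/3+o(k)}$. Each such cell corresponds to an interval of $\gamma$ of length $O(2^{-k/3})$. The values of $\gamma$ covered infinitely often therefore have dimension at most $1-\theta$. Apply this with thresholds $x'\uparrow x$, and let $\gamma_0\downarrow0$. ∎

## 6 Conclusion

A single count of cells determines the risk of a false spike for fixed $p$, for proportional growth, for both disproportional limits, and for any mixture of them. Protecting one power-law framework requires error probabilities of about $p^{-1/3}$. Protecting a compact family $\Gamma$ of them requires about $p^{-(1+\dim_P\Gamma)/3}$.

We have not computed the constants in Theorem 3.1, and the proofs use Gaussianity. The lower bounds also let the analyst choose a size in hindsight. The sharp threshold for an analyst who adds rows and columns adaptively, but never returns to an earlier size, remains open.

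## Appendix A Proof of Lemma 3.2

We first bound the lower tail of a resolvent quadratic form, conditionally on a large top eigenvalue.

**Lemma A.1.** *Let $I(t)\ge I_0$ and $\Delta=1/\rho(t)$. Let $\mu\sim\mathbf P_t$, let $y_i$ be independent standard normal variables independent of $\mu$, and set*
$$Q=\sum_{i<p}\frac{y_i^2}{t+\Delta-\mu_i}.$$
*Then $\mathbf E\exp\{\Delta(T(t_+)-Q)/2\}\le C$.*

*Proof.* Put $r=t+2\Delta$ and $\nu=\Delta/(2r)\asymp1/R$. Define
$$U(s)=\sum_{i<m}\frac{\mu_i}{s-\mu_i},\qquad U_0=\frac{r-p-n+3}2,\qquad V=U_0-U(r).$$
Integrating out $y$ and using $\log(1+x)\ge x/(1+x)$ gives
$$\mathbf E_ye^{-\Delta Q/2}\le\exp\Big(-\frac\Delta2\sum_{i<p}\frac1{r-\mu_i}\Big)=\exp\Big(-\frac\Delta2\cdot\frac{r+p-n+1}{2r}+\nu V\Big).$$
By (2.1), $T(t_+)\le T(t)+\rho$. Since $\Delta/t=\rho/\beta^2\lesssim\rho$, (2.1) also gives $(r+p-n+1)/(2r)\ge T(t)-C\rho$. It therefore suffices to prove $\mathbf E_te^{\nu V}\le C$.

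Let $\mathbf E^*$ denote expectation under $\mathbf P_t$ tilted by $e^{\nu V}$. Integrate by parts against the vector field with coordinates $\phi(\mu_i)=\mu_i/(r-\mu_i)$. The boundary terms vanish at $0$, at $t$, and at collisions. With $S_k=\sum_{i<m}(r-\mu_i)^{-k}$, the result is
$$\mathbf E^*\Big[r(S_1^2+S_2)+(M-m-1)S_1-U(r)-\frac{U(t)-U(r)}\Delta-2\nu\sum_i(\phi\phi')(\mu_i)\Big]=0 .$$
Since $\phi\le r/(2\Delta)$, we have $2\nu\sum\phi\phi'\le rS_2$. Multiplying by $r$ and using $rS_1=U(r)+m-1$, we get
$$\mathbf E^*V^2\le U_0^2-(m-1)(M-2)+\frac r\Delta\,\mathbf E^*[U(t)-U(r)].$$
The deterministic part satisfies $U_0^2-(m-1)(M-2)\le(R(r)^2+5r)/4\lesssim R^2$.

The tilt is decreasing in $\mu$, so $\mathbf E^*U(t)\le\mathbf E_tU(t)$ by Lemma 2.1. By (2.4) and Lemma 2.2,
$$0\ge\frac{tf'(t)}{f(t)}=\frac{p+n-2-t}2+\mathbf E_tU(t),$$
so $\mathbf E^*U(t)\le U_0$. Thus $\mathbf E^*V^2\lesssim R^2+R|\mathbf E^*V|$, which forces $\mathbf E^*V\lesssim R$. By convexity of the logarithmic moment generating function, $\log\mathbf E_te^{\nu V}\le\nu\mathbf E^*V\le C$. ∎

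*Proof of Lemma 3.2.* We may assume that $j$ is large. For real $z\in B$, define $\tau_z$ by $I_z(\tau_z)=h$. By Lemma 2.2, we can choose $h\asymp j$ so that
$$e^{1-j}\le G_z(\tau_z)\le Ce^{-j}\quad\text{at every size in }B.$$
By (2.3), throughout $B$ we have $\beta_z(\tau_z)^2\asymp K$ and $\rho_z(\tau_z)\asymp\rho_0$ for a single number $\rho_0$.

Let $Y_z=\rho_0(\Lambda_z-\tau_z)$, so that $\mathbf P(Y_z\ge-1)\lesssim e^{-j}$. Fix a smooth nondecreasing $F$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. It suffices to prove
$$\mathbf E\max_{z\in B}F(Y_z)^6\lesssim e^{-j}.\tag{A.1}$$

*One step.* Suppose $z=(p,n)$ and $z^+=(p,n+1)$ both lie in $B$. Then $\kappa:=K/2^l\le1$. Let
$$g=\frac1{1-T(t_+)}=1+\sqrt{\bar p/\bar n}.$$
Since $g^2=t_+/\bar n$, we have $\rho_0g\lesssim\sqrt\kappa$. By (2.1), $\eta-1\lesssim\sqrt\kappa$ along the step. By (2.1) and (2.2),
$$\partial_n\tau=\frac{\log\eta}\rho\le\frac{\eta-1}\rho=\frac\eta{1-T}.$$
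Therefore
$$\tau_{z^+}-\tau_z\le g(1+C\sqrt\kappa).\tag{A.2}$$
Since $\Lambda_{z^+}\ge\Lambda_z$, the variable $Y$ drops by at most a constant $C_1$. Hence $F(Y)$ can decrease only on the event $\mathcal W=\{-1\le Y_z\le C_1\}$.

Let $y_0,\dots,y_{p-1}$ be the coordinates of the new column in an eigenbasis of $X_zX_z^\top$, with $y_0$ belonging to the top eigenvalue. The increment $\varepsilon=\Lambda_{z^+}-\Lambda_z$ solves
$$1=\frac{y_0^2}\varepsilon+\sum_{i=1}^{p-1}\frac{y_i^2}{\Lambda_z+\varepsilon-\mu_i}.$$
On $\mathcal W$, take $\Delta$ and $Q$ from Lemma A.1 with $t=\Lambda_z$, and let $D=(T(t_+)-Q)_+$. If $\varepsilon\le\Delta$, then $Q<1$, and convexity gives $\varepsilon\ge y_0^2/(1-Q)\ge y_0^2(g-g^2D)$. Since $\min(\Delta,x)\ge x-x^2/\Delta$, in all cases
$$\varepsilon\ge gy_0^2-g^2y_0^4/\Delta-g^2y_0^2D .$$
Combining this with (A.2) and Taylor's formula yields
$$F(Y_z)-F(Y_{z^+})\le-\rho_0gF'(Y_z)(y_0^2-1)+C\kappa\,(1+y_0^4+y_0^2D/\rho_0)\mathbf 1_{\mathcal W}.$$

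*One segment.* The first term on the right is a martingale difference with $L^6$ norm $\lesssim\sqrt\kappa\,e^{-j/6}$. By Lemma A.1, the second has $L^6$ norm $\lesssim\kappa e^{-j/6}$. A segment of $r$ steps in $B$ has $r\kappa\le1$. The inequalities of Burkholder and Minkowski give
$$\big\|\big(F(Y_{(p,n)})-F(Y_{(p,n+r)})\big)_+\big\|_6\lesssim\sqrt{r\kappa}\,e^{-j/6}.\tag{A.3}$$
By transposition, the same bound holds in the $p$ direction, with $\kappa=K/2^k$.

*Chaining.* Label the sizes in $B$ by their offsets from the largest one, $z^*$. In each coordinate, let $2^{s_0}$ be the least power of two exceeding all offsets. At stage $s$, round that offset down to a multiple of $2^{(s_0-s)_+}$.

Stage $0$ contains only $z^*$, and stage $s$ contains at most $4^s$ sizes. Each is joined to its stage $s-1$ rounding by at most two increasing segments with $r\kappa\le2^{1-s}$. By (A.3),
$$\Big\|\max_{z\in B}F(Y_z)\Big\|_6\lesssim e^{-j/6}\sum_{s\ge0}4^{s/6}2^{-s/2}\lesssim e^{-j/6}.$$
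This is (A.1). ∎

## Appendix B Proofs of Lemmas 3.3 and 3.4

Let $\mathsf B(i,k)$ be the law of $\chi_i^2/(\chi_i^2+\chi_k^2)$ for independent chi-square variables, taken to be the point mass at $1$ when $k=0$. The chi-square tail bounds $\mathbf P(|\chi^2_k-k|>2\sqrt{ku}+2u)\le2e^{-u}$ of [11] give, for $\zeta\sim\mathsf B(i,k)$,
$$\mathbf P\Big(\Big|\zeta-\frac i{i+k}\Big|>C\,\frac{\sqrt{(i\wedge k)u}+u}{i+k}\Big)\le Ce^{-u}.\tag{B.1}$$

Both proofs compare the second matrix with a *bordered matrix*
$$\mathcal X=\begin{pmatrix}\xi&\sqrt{\epsilon_1}\,x^\top\\ \sqrt{\epsilon_2}\,y&X_-\end{pmatrix},$$
in which $x$, $y$ and $X_-$ are independent and standard Gaussian.

**Lemma B.1.** *Obtain $X'$ from $X_z$ by deleting $k_0<n$ columns, then appending $k_1$ fresh columns and $k_2$ fresh rows. Given $\Lambda_z=\lambda$, the norm $\|X'\|$ is stochastically at most $\|\mathcal X\|$, where $\mathcal X$ has the size of $X'$ and*
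$$\xi^2=\zeta_0\lambda,\qquad\epsilon_1=1-\zeta_1,\qquad\epsilon_2=1-\zeta_0\zeta_2 .$$
*Here $\zeta_0\sim\mathsf B(n-k_0,k_0)$, $\zeta_1\sim\mathsf B(n-k_0-1,k_1)$ and $\zeta_2\sim\mathsf B(p-1,k_2)$ are independent of each other and of $(x,y,X_-)$.*

*Proof.* Each of the three operations preserves invariance under left and right rotations. Each compresses a Gram matrix or adds an independent positive semidefinite matrix to it. Each therefore acts on singular values by a stochastically increasing kernel.

By Lemma 2.1, we may replace the law $\mathbf P_\lambda$ of the remaining spectrum by $\mathbf P_\infty$. After a left rotation, the first row of $X_z$ is then $\sqrt\lambda\,v^\top$, with $v$ uniform on the sphere. Given $v$, the other rows are independent $\mathcal N(0,\mathrm{Id}-vv^\top)$ vectors.

Let $\zeta_0$ be the squared length of the retained part of $v$, and rotate that part onto the first axis. The corner entry of $X'$ is now $\sqrt{\zeta_0\lambda}$. The rest of the first row has squared length $\chi^2_{k_1}$. The rest of the first column has squared length $(1-\zeta_0)\chi^2_{p-1}+\chi^2_{k_2}$.

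The remaining block is an independent standard Gaussian matrix, so only these lengths matter. The ratio $\chi^2_i/(\chi^2_i+\chi^2_k)$ is independent of its denominator, which gives the stated form. ∎

**Lemma B.2.** *Let $\mathcal X$ have size $(p,n)$. Let $t_0<t$ with $I(t_0)\ge I_0$, let $u>0$, and put*
$$q=T(t_0)+\frac u{t-t_0},\qquad\tilde q=\tilde T(t_0)+\frac u{t-t_0}.$$
*Outside an event of probability at most $2G(t_0)+Ce^{-u/16}$, depending only on $(x,y,X_-)$, we have $\|\mathcal X\|^2<t$ whenever*
$$\epsilon_1\tilde q<1,\qquad\epsilon_2q<1,\qquad t(1-\epsilon_1\tilde q)(1-\epsilon_2q)>\xi^2.\tag{B.2}$$

*Proof.* Let $\Delta=(t-t_0)/2$ and $t_1=t_0+\Delta$. Define
$$Q(r)=y^\top(r-X_-X_-^\top)^{-1}y,\qquad\tilde Q(r)=x^\top(r-X_-^\top X_-)^{-1}x .$$
Enlarge $X_-$ to a $p\times n$ Gaussian matrix, and $y$ to length $p$. Except with probability $G(t_0)$, the enlarged matrix has squared norm at most $t_0$. On that event, enlargement increases $Q(t_1)$. By Lemma 2.1, the enlarged form is then stochastically at most
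$$Q^*=\frac{y_0^2}\Delta+\sum_{i=1}^{p-1}\frac{y_i^2}{t_1-\mu_i},\qquad\mu\sim\mathbf P_{t_0}.$$
The inequality $(1-s/2)^2\ge1-s$, Jensen's inequality and (2.4) give
$$\mathbf Ee^{\Delta Q^*/4}\le\sqrt2\Big(\mathbf E_{t_0}\prod_{i<p}\frac{t_1-\mu_i}{t_0-\mu_i}\Big)^{1/4}\le\sqrt2\Big(\frac{f(t_1)}{f(t_0)}\Big(\frac{t_1}{t_0}\Big)^{(p-n)/2}e^{\Delta/2}\Big)^{1/4}.$$
By Lemma 2.2 and (2.1), the right side is at most $C\exp(\frac14\int_{t_0}^{t_1}T)\le Ce^{\Delta T(t_0)/4}$. Apply Markov's inequality, and repeat the argument for the transpose. Outside an event of the permitted probability,
$$\|X_-\|^2\le t_0,\qquad Q(t_1)\le T(t_0)+\frac u{4\Delta},\qquad\tilde Q(t_1)\le\tilde T(t_0)+\frac u{4\Delta}.$$

Let $E=\mathrm{diag}(\sqrt{\epsilon_1},\sqrt{\epsilon_2})$ and $O=t^{-1/2}x^\top X_-^\top(t-X_-X_-^\top)^{-1}y$. By a Schur complement, $\|\mathcal X\|^2<t$ is equivalent to
$$\begin{pmatrix}1&-\xi/\sqrt t\\-\xi/\sqrt t&1\end{pmatrix}\succ E\begin{pmatrix}\tilde Q(t)&O\\O&Q(t)\end{pmatrix}E .$$
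Given $(X_-,y)$, the variable $O$ is centered Gaussian, with variance at most
$$y^\top(t-X_-X_-^\top)^{-2}y\le\frac{Q(t_1)-Q(t)}\Delta .$$
So except with probability $2e^{-u/8}$, we have $O^2\le\frac u{4\Delta}(Q(t_1)-Q(t))$. In that case
$$\begin{pmatrix}\tilde Q(t)&O\\O&Q(t)\end{pmatrix}\preceq\mathrm{diag}\Big(\tilde Q(t)+\frac u{4\Delta},\,Q(t_1)\Big)\preceq\mathrm{diag}(\tilde q,q),$$
and (B.2) suffices. ∎

### Proof of Lemma 3.3

We first show that if $z$ has level $j\ge j_0$ and $0\le k<n$, then
$$\mathbf E\big[\mathbf P(A_z\mid X_{(p,n-k)})^2\big]\lesssim\alpha_z\big(e^{-ck(1\wedge b(m,j)/n)}+e^{-cj}\big).\tag{B.3}$$
Write $t=t_z$. The left side equals $\mathbf P(\Lambda_z>t,\ \|X'\|^2>t)$, where $X'$ is $X_z$ with $k$ columns resampled. Apply Lemma B.1 with $k_0=k_1=k$ and $k_2=0$. In Lemma B.2 take
$$t_0=\frac{t_++t}2,\qquad\rho_0=\rho(t_0),\qquad u=\frac{\rho_0(t-t_0)}4\asymp j .$$
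The exceptional probability is then $O(e^{-cj})$, and $q+\tilde q=1-\rho_0/2$.

Define $\vartheta\in(0,1)$ by $\tilde q=(1-\vartheta)(1-q)$. Then
$$\vartheta=\frac{\rho_0}{2(1-q)}\ge\frac12\Big(1-\frac1{\eta(t_0)}\Big),$$
so $\vartheta^2\gtrsim1\wedge b(m,j)/n$ by (2.3). We may assume that $k\vartheta^2$ exceeds a large constant, since otherwise (B.3) is trivial. By (B.1), except with probability $Ce^{-ck\vartheta^2}$,
$$\epsilon_2\ge(1-\vartheta/4)\frac kn,\qquad\epsilon_1\le(1+\vartheta/2)\frac kn .$$
Since $\epsilon_2=1-\zeta_0$, it follows that
$$(1-\epsilon_1\tilde q)(1-\epsilon_2q)\ge\zeta_0+\epsilon_2(1-q)-\epsilon_1\tilde q\ge\zeta_0+\frac{k\rho_0}{8n}.$$
Thus (B.2) holds unless $\Lambda_z\ge t(1+k\rho_0/(8n))$. By Lemma 2.2, that event has probability at most $\alpha_ze^{-ck\beta^2/n}$. This proves (B.3).

Now let $w=(p\wedge p',n\wedge n')$. Given $X_w$, the events $A_z$ and $A_{z'}$ are independent, so
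$$\mathbf P(A_z\cap A_{z'})^2\le\mathbf E\big[\mathbf P(A_z\mid X_w)^2\big]\ \mathbf E\big[\mathbf P(A_{z'}\mid X_w)^2\big].$$
The two factors are at most $\alpha_z$ and $\alpha_{z'}$. Transposing if necessary, suppose that the column term of $\delta$ is the larger one. By Jensen's inequality, (B.3) with $k=|n-n'|$ bounds the factor belonging to the size with more columns. The lemma follows. ∎

### Proof of Lemma 3.4

Assume $m\le m'$ and put $D=1-e^{-d/2}$. We prove that $\mathbf P(A_z\cap A_{z'})\lesssim\alpha_z\alpha_{z'}$ under either of two conditions, where $L$ is a large constant:
$$\text{(I)}\quad D\ge Lh^{4/3}m'^{-1/3},\qquad\qquad\text{(II)}\quad d\ge L\log(m'h).$$
This suffices. If both fail, then either $d\le2$ or $m'\lesssim h^4$, so $d\lesssim\log h$. Moreover $d\le(2+d)D\lesssim h^2m'^{-1/3}$. Together these give (3.1).

Since $\alpha_z\alpha_{z'}\ge e^{-2h}$, we may discard events of probability $O(e^{-2h})$.

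*Condition (I).* After transposing, we may assume $p\le p'$. If $n>n'$, then $m\le m'$ forces $p\le n'<n$.

Put $\mathcal E=Dh^{4/3}m'^{1/6}$. Condition (I) gives
$$\mathcal E\le\frac{\sqrt{m'}D^2}L,\qquad\frac h{m'}\le D,\qquad\sqrt{hD}\le\mathcal E,\qquad h^{2/3}m^{-1/6}\lesssim\mathcal E .$$
For the last bound, note that either $m\ge m'/4$ or $D\ge1/2$.

Discard the event that $\Lambda_z$ exceeds the point where $I_z=2h$. By (2.3), we may then condition on $\Lambda_z=\lambda$ with $\sqrt\lambda\le\sqrt{\bar p}+\sqrt{\bar n}+C\mathcal E$.

Apply Lemma B.1 with $k_0=(n-n')_+$, $k_1=(n'-n)_+$ and $k_2=p'-p$. Apply Lemma B.2 at size $z'$, with $t=t_{z'}$, $t_0=t-1/\rho(t)$ and $u=16h$. Its exceptional probability is $O(\alpha_{z'})$. Let $\sigma=\sqrt{\bar p'}+\sqrt{\bar n'}\le\sqrt t$. Since $T$ and $\tilde T$ decrease, and $\beta(t)\lesssim m'^{1/6}h^{1/3}$,
$$\sigma\tilde q\le\sqrt{\bar n'}+C\mathcal E/D,\qquad\sigma q\le\sqrt{\bar p'}+C\mathcal E/D .$$

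Set $r_0=1\wedge(\bar n'/\bar n)$, $r_1=1\wedge(\bar n/\bar n')$ and $r_2=\bar p/\bar p'$. Then $r_0r_1r_2=e^{-d}$ and $1-r_i\le2D$. By (B.1), except with probability $O(e^{-h})=O(\alpha_{z'})$,
$$|\zeta_0-r_0|\lesssim r_0\sqrt{hD/n'},\qquad|\zeta_1-r_1|\lesssim\sqrt{hD/n'},\qquad|\zeta_2-r_2|\lesssim\sqrt{hD/p'} .$$
In particular, $\epsilon_1,\epsilon_2\lesssim D$. Recall that $\zeta_0=r_0=1$ unless $p\le n'<n$, and note that $r_0\bar n=r_1\bar n'$. We obtain
$$\begin{aligned}\sigma(1-\epsilon_1\tilde q)&\ge\sqrt{\bar p'}+r_1\sqrt{\bar n'}-C\mathcal E,\\ \sigma(1-\epsilon_2q)&\ge\sqrt{\bar n'}+r_0r_2\sqrt{\bar p'}-C\mathcal E,\\ |\xi|&\le\sqrt{r_0r_2\bar p'}+\sqrt{r_1\bar n'}+C\mathcal E .\end{aligned}$$
For large $L$, the first two right-hand sides are positive. Without the error terms, their product exceeds the square of the third by exactly
$$\sqrt{\bar p'\bar n'}\,(1-\sqrt{r_0r_1r_2})^2=\sqrt{\bar p'\bar n'}\,D^2\gtrsim\sigma\sqrt{m'}D^2 .$$
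The errors contribute $O(\sigma\mathcal E)=O(\sigma\sqrt{m'}D^2/L)$. So (B.2) holds for large $L$, and $\mathbf P(A_{z'}\mid\Lambda_z=\lambda)\lesssim\alpha_{z'}$. Integrating over $\lambda>t_z$ finishes this case.

*Condition (II).* Let $w=(p_w,n_w)$ be the common corner of $z$ and $z'$. One of the two sizes, say $z_1=(p_1,n_1)$, satisfies
$$\frac{p_wn_w}{p_1n_1}\le4e^{-d/2}.$$
Call the other $z_2$.

Write $X_w=USV^\top$, where $S$ holds the singular values and $U,V$ are independent Haar matrices, independent of $S$. Form $X^*$ from $X_{z_1}$ by replacing $S$ with an independent copy $S^*$. Then $X^*$ is standard Gaussian and independent of $S$. The conditional probability of $A_{z_2}$ given $(X_{z_1},U,V,S^*)$ depends only on $S$. Hence $X^*$ is independent of $A_{z_2}$.

Let $u_w,v_w$ be the restrictions to the corner of the top singular vectors of $X_{z_1}$. Then
$$\|X_{z_1}\|\le\|X^*\|+\|S-S^*\|\,|u_w|\,|v_w| .$$
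Both singular vectors are uniform on their spheres. By (B.1), $|u_w||v_w|\lesssim he^{-d/4}$ except with probability $O(e^{-2h})$.

All singular values of a Gaussian matrix with sides $m\le M$ lie within $\sqrt m+s$ of $\sqrt M$, except with probability $2e^{-s^2/2}$ [4]. So $\|S-S^*\|\lesssim\sqrt{m'}+\sqrt h$, again except with probability $O(e^{-2h})$.

Let $\beta=\beta_{z_1}(t_{z_1})\lesssim\sqrt{m'h}$. Under (II), these bounds give $\|X_{z_1}\|\le\|X^*\|+1/\beta$. By Lemma 2.2,
$$\mathbf P(A_{z_1}\cap A_{z_2})\le\alpha_{z_2}\,\mathbf P\big(\|X^*\|>\sqrt{t_{z_1}}-1/\beta\big)+Ce^{-2h}\lesssim\alpha_{z_1}\alpha_{z_2}.\qquad∎$$
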